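# All-Weather Arbitrage in Any Dimension: Learning Exchangeable Alphas in Gaussian Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The statistical limit of arbitrage is the Sharpe ratio of an oracle who knows the distribution of alphas but must learn their values from data. We ask what it costs not to know this distribution. In a linear factor model with constant alphas, Gaussian residuals, and known loadings and residual variances, we construct one portfolio rule for all exchangeable distributions of standardized alphas with finite variance. With $T$ observations, it trails an oracle with $(1-\delta)T$ observations by at most $14/(\delta\sqrt T)$ in Sharpe ratio (truncated at zero), plus an explicit cost of hedging the factors. The bound holds in finite samples, for any number of assets, and needs neither independent nor bounded alphas. Without factors, it holds at every fixed alpha vector, against every rule that treats assets symmetrically. Lower bounds on mean-variance utility show that a dimension-free guarantee is impossible if $\delta=0$, or if exchangeability is weakened to cyclic stationarity or two-way exchangeability. The proof rests on a new entropy bound: a single distribution approximates the joint law of the t-statistics in all these economies, with an error controlled by the oracle's Sharpe ratio.

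**Keywords:** Learning about Alphas, Empirical Bayes, Compound Decisions, Exchangeability, Universal Prediction, Integer Partitions

## 1 Introduction

In the arbitrage pricing theory of Ross (1976), arbitrageurs know every alpha. Da, Nagel, and Xiu (2022, 2024), henceforth DNX, make them learn $N$ alphas from $T$ observations, and show that the posterior mean of alpha then determines the best Sharpe ratio. This moves the assumption of rational expectations up one level, because a posterior mean requires the true distribution of alphas. That distribution is an infinite-dimensional object, and the profits from rare and weak alphas depend on its tails. Learning it could impose a second statistical limit, one that tightens as the market grows.

DNX answer this concern with an "all-weather" strategy. Their guarantee assumes that alphas are i.i.d., that they shrink polynomially in $N$, and that $T$ grows at least like $N^\lambda$ for some $\lambda>1/3$. (Here and below we refer to the 2022 version.) It leaves open how much history is needed, and whether independence matters.

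We show that the cost of learning the distribution can be bounded without reference to $N$. Suppose residuals are Gaussian with known variances, and the standardized alphas have any exchangeable joint law with finite variance. Leaving factors aside for the moment, we construct a rule $\widehat w$ whose Sharpe ratio satisfies

$$\max\{\bar S(\widehat w),0\}\ \ge\ S^{\rm OPT}\big((1-\delta)T\big)-\frac{14}{\delta\sqrt T},$$

where $S^{\rm OPT}(s)$ is the limit for an oracle who knows the law and has $s$ observations. The remainder has the order of the standard error of a single Sharpe ratio. A slightly longer history thus replaces knowledge of the entire joint distribution, however many assets there are. Exchangeability allows hidden clusters, common shocks to the dispersion of alphas, and aggregate constraints on mispricing.

The result does not depend on regarding alphas as random. At every fixed alpha vector, the same bound holds against the best rule that treats assets symmetrically. That rule may be designed by someone who holds the list of true alphas and lacks only their assignment to assets.

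The argument starts from the square root of the likelihood ratio of the $N$ t-statistics. Expanded in Hermite polynomials, this function has average degree at most $T S^{\rm OPT}(T)^2/4$. By exchangeability only symmetric polynomials appear, and the number of these of degree $d$ is at most the number of partitions of $d$, whatever $N$ is. Economies with a moderate feasible Sharpe ratio therefore form a small family, in a sense that we make precise with an entropy inequality.

We also determine which features of the bound are necessary, measuring performance by mean-variance utility. If alphas are exchangeable only within $J$ observable cells, the cost is of order $J/T$, and this order is exact. Without the handicap $\delta$, the cost is at least of order $(\log N)/T$, even for i.i.d. alphas. If alphas are only cyclically stationary, or exchangeable in the rows and columns of a square country-by-industry table, the cost is of order $N/T$, as it is with no structure at all.

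Our analysis has limits. DNX's strategy accommodates unknown variances and non-normal shocks, and ours does not. Our rule is explicit, but we make no claim that it can be computed efficiently. Our constants are too large for calibration, and our upper and lower bounds differ in their dependence on $\delta$.

The paper belongs to the literature on high-dimensional learning by investors, see Martin and Nagel (2022), and on empirical Bayes shrinkage of alphas, see Chen and Welch (2026). Its statistical core is the compound decision problem of Robbins (1951). James and Stein (1961) obtain a dimension-free loss against linear shrinkage. Against nonlinear rules, Jiang and Zhang (2009) obtain a total regret polylogarithmic in $N$ for bounded i.i.d. means, and Polyanskiy and Wu (2021) show that it is at least of order $(\log N/\log\log N)^2$. Han and Zhang (2026) study correlated noise. Greenshtein and Ritov (2009), Han and Niles-Weed (2024), and Liang and Han (2025) compare the best coordinatewise rule with the best permutation-equivariant rule under restrictions on the means. We compete directly with the latter and place no restriction on the means. This is consistent with the known lower bound because our oracle has slightly less data and our loss is measured relative to the oracle's gain.

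Several ideas are borrowed. Integer partitions yield alphabet-free bounds for discrete data in Orlitsky, Santhanam, and Zhang (2004). Orlitsky and Suresh (2015) and Valiant and Valiant (2016) compete with oracles that know a discrete distribution up to relabeling. Universal symmetric states appear in quantum information, with bounds that grow with the number of copies; see Hayashi (2009) and Christandl, König, and Renner (2009). Our Lemma A1 is a case of the monotonicity theorem of Lindblad (1975), proved by the variational method of Kosaki (1986). The link between relative entropy and integrated squared error is that of George, Liang, and Xu (2006) and Verdú (2010), and averaging over sample sizes follows Yang and Barron (1999). To our knowledge, the dimension-free entropy bound in Theorem 1 and the portfolio guarantee in Theorem 2 are new.

Section 2 sets up the model and states the entropy bound. Section 3 constructs the portfolio. Section 4 gives lower bounds, and Section 5 concludes. Proofs are in the appendix.

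## 2 Learning the Distribution of Alphas

### 2.1 A Toy Model

Let returns be $\alpha+u_t$ with $u_t\sim\mathcal N(0,\mathbb I_N)$, $\alpha\sim\mathcal N(0,\nu\mathbb I_N)$, and $N\ge3$. An oracle who knows $\nu$ holds the posterior mean $\frac{T\nu}{1+T\nu}\bar r$, where $\bar r$ is the sample mean. Her mean-variance utility $\mathrm E(2w^\intercal\alpha-\|w\|^2)$ equals $NT\nu^2/(1+T\nu)$.

An arbitrageur who does not know $\nu$ can hold the James–Stein portfolio $\big(1-\frac{N-2}{T\|\bar r\|^2}\big)\bar r$. His utility is lower by $2/(T(1+T\nu))\le 2/T$, for every $N$.

Here the unknown distribution has one parameter. Our aim is a bound of the same kind when nothing is known about the distribution except its symmetry.

### 2.2 Factor Model Setup

Excess returns follow

$$r_t=\alpha+\beta\gamma+\beta v_t+u_t,\qquad t=1,\dots,T. \tag{1}$$

The $N\times K$ matrix $\beta$ and the diagonal matrix $\Sigma_u$ are known, and $u_t$ is i.i.d. $\mathcal N(0,\Sigma_u)$. The arbitrageur need not observe $\gamma$ or $v_t$. The case $K=0$ describes returns from which factors have already been removed. Known variances are the natural idealization when returns are recorded at high frequency (Merton (1980)).

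Write $\theta=\Sigma_u^{-1/2}\alpha$ for the standardized alphas and $\widetilde w=\Sigma_u^{1/2}w$ for standardized weights. Assets are sorted into $J$ known, nonempty cells, such as industries or size groups. Let $\Gamma$ be the group of permutation matrices that map each cell to itself. We assume that the law $\Pi$ of $\theta$ is $\Gamma$-invariant and has finite second moments. It is otherwise arbitrary and unknown. For $J=1$ this is exchangeability. Assumption A1 in the appendix collects these conditions.

Let the columns of the $N\times(N-K)$ matrix $B$ be an orthonormal basis of the orthogonal complement of the columns of $\Sigma_u^{-1/2}\beta$, with $B=\mathbb I_N$ if $K=0$. Factor-neutral portfolios are those with $\widetilde w$ in the range of $B$. They cannot earn the part of alpha that lines up with the loadings, whose size is

$$\eta=\mathrm E\|(\mathbb I_N-BB^\intercal)\theta\|^2 .$$

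If $K=0$, then $\eta=0$. If the $\theta_i$ are uncorrelated with mean zero, then $\eta\le K\max_i\mathrm E\theta_i^2$, which is negligible for weak alphas and fixed $K$.

### 2.3 The Oracle Benchmark

We evaluate a square-integrable portfolio rule $w$ by its utility and its Sharpe ratio,

$$U(w)=\mathrm E\big(2w^\intercal\alpha-w^\intercal\Sigma_uw\big),\qquad \bar S(w)=\frac{\mathrm E(w^\intercal\alpha)}{\{\mathrm E(w^\intercal\Sigma_uw)\}^{1/2}},$$

with $\bar S(0)=0$. For a factor-neutral rule, $w^\intercal\alpha$ and $w^\intercal\Sigma_uw$ are the conditional mean and variance of next period's return. If $U(w)>0$, then $\bar S(w)\ge U(w)^{1/2}$.

The oracle knows $\Pi$, observes $\alpha+u_t$ directly, and bears no factor risk. After $s$ periods her information is summarized by

$$X_s=s\theta+W_s,$$

where $W$ is a standard Brownian motion independent of $\theta$. This makes sense for all real $s>0$. Define

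$$\mu_s=\mathrm E(\theta\mid X_s),\qquad S^{\rm OPT}(s)^2=\mathrm E\|\mu_s\|^2 .$$

The norm $\|\mu_T\|$ is the bound $S(\mathcal G)$ in DNX's Theorem 1, where $\mathcal G$ is the oracle's information. Since $X_s$ is sufficient for the data up to time $s$, the function $S^{\rm OPT}$ is nondecreasing, and every rule based on those data satisfies

$$U(w)=S^{\rm OPT}(s)^2-\mathrm E\|\widetilde w-\mu_s\|^2,\qquad \bar S(w)\le S^{\rm OPT}(s). \tag{2}$$

The oracle attains both maxima with $\widetilde w=\mu_s$.

### 2.4 One Distribution for All Cross-Sections of t-Statistics

For each integer $k\ge1$ and each $g\in\Gamma$, let $\rho_k=e^{-1/k}$ and

$$C_{k,g}=(1-\rho_k^2)\big[(\mathbb I-\rho_kg)^\intercal(\mathbb I-\rho_kg)\big]^{-1},\qquad \lambda_{k,g}=2^{-k}\,\frac{\det(\mathbb I-\rho_kg)^{-1}}{\sum_{g'\in\Gamma}\det(\mathbb I-\rho_kg')^{-1}} .$$

The weights $\lambda_{k,g}$ are positive and sum to one. Define

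$$Q=\sum_{k\ge1}\sum_{g\in\Gamma}\lambda_{k,g}\,\mathcal N(0,C_{k,g}). \tag{3}$$

A draw from $Q$ is a first-order autoregression run around the cycles of a random permutation of the assets. It depends on nothing but the cells. We write $D(\cdot\|\cdot)$ for relative entropy, and set

$$c=J\pi^2/6+\log2\le2.34\,J .$$

**Theorem 1.** *Suppose Assumption A1 holds, and let $P_s$ be the law of the t-statistics $X_s/\sqrt s$. For every $N$ and every $s>0$,*

$$D(P_s\,\|\,Q)\le\sqrt{cs}\;S^{\rm OPT}(s)+c. \tag{4}$$

The right-hand side depends on the economy only through the feasible Sharpe ratio. It can be small while the infeasible Sharpe ratio $\|\theta\|$ is arbitrarily large. An economy can be hard to learn only if it is also very profitable to trade in.

## 3 Constructing the All-Weather Portfolio

By Tweedie's formula (see Efron (2011)), the oracle's portfolio is $X_s/s$ plus the gradient of the log density of $X_s$. We replace that density by the one implied by $Q$, and then average over sample lengths.

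**Algorithm 1.** *Fix $\delta\in(0,1)$ and let $T_0=(1-\delta)T$.*

*S1. Compute the cumulative hedged return $x=B^\intercal\Sigma_u^{-1/2}\sum_{t=1}^Tr_t$.*

*S2. For $0<s<\tau$, let $q_{s,\tau}$ be the density on $\mathbb R^{N-K}$ of*

$$\sum_{k,g}\lambda_{k,g}\,\mathcal N\Big(0,\ \frac{s^2}{\tau}B^\intercal C_{k,g}B+s\Big(1-\frac s\tau\Big)\mathbb I\Big),$$

*and set $f_{s,\tau}(y)=y/s+\nabla\log q_{s,\tau}(y)$.*

*S3. With $\xi\sim\mathcal N(0,\mathbb I_{N-K})$ and $\omega(\tau)=6(T-\tau)/(\delta T)^3$, hold*

$$\widehat w=\Sigma_u^{-1/2}B\int_{T_0}^T\omega(\tau)\int_{T_0}^{\tau}\mathrm E_\xi\, f_{s,\tau}\Big(\frac sT\,x+\sqrt{s(1-s/T)}\;\xi\Big)\,ds\,d\tau .$$

The weights in S3 integrate to one. The proof of Theorem 2 shows that the integral converges absolutely for almost every $x$; we set $\widehat w=0$ elsewhere. The portfolio is a deterministic function of past returns, and $\beta^\intercal\widehat w=0$.

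We first describe the building blocks $w_{s,\tau}=\Sigma_u^{-1/2}Bf_{s,\tau}(B^\intercal X_s)$. On average over time, they track an oracle who has the same amount of history.

**Proposition 1.** *Suppose Assumption A1 holds. For every $\tau>0$,*

$$\int_0^\tau\Big\{S^{\rm OPT}(s)^2-U(w_{s,\tau})\Big\}ds\le2\sqrt{c\tau}\;S^{\rm OPT}(\tau)+2c+\tau\eta. \tag{5}$$

The cost in (5) involves the Sharpe ratio at the end of the horizon, which can be far larger than at earlier dates. Step S3 deals with this. Its weights decline to zero in such a way that the cost of each horizon $\tau$ is covered, up to a fixed remainder, by a small fraction of what the longer horizons earn at date $\tau$.

**Theorem 2.** *Suppose that $r_t$ follows (1) and Assumption A1 holds. For all $N$, $T$, and $\delta\in(0,1)$, the portfolio of Algorithm 1 satisfies, for all $\epsilon\in(0,1]$ simultaneously,*

$$U(\widehat w)\ge(1-\epsilon)\,S^{\rm OPT}\big((1-\delta)T\big)^2-\frac{43\,J}{\epsilon\,\delta^2\,T}-\frac{3\eta}{\delta}. \tag{6}$$

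*Consequently,*

$$\max\{\bar S(\widehat w),0\}\ge S^{\rm OPT}\big((1-\delta)T\big)-\frac{14}{\delta}\sqrt{\frac JT}-\sqrt{\frac{3\eta}{\delta}} . \tag{7}$$

For example, take $J=1$, $K=0$, and $\delta=T^{-1/4}$. An extra $T^{3/4}$ observations then substitute for knowledge of $\Pi$, up to $14\,T^{-1/4}$ in Sharpe ratio, uniformly over all $N$ and all $\Pi$.

The theorem also bears on no-arbitrage restrictions. Fix $\delta$ and consider a sequence of economies with $J/T$ and $\eta$ bounded. If $S^{\rm OPT}((1-\delta)T)$ diverges, so does the Sharpe ratio of $\widehat w$. Ruling out unbounded Sharpe ratios for arbitrageurs who do not know $\Pi$ therefore bounds $S^{\rm OPT}((1-\delta)T)$ as well.

We next dispense with random alphas. Call a rule *label-blind* if permuting the standardized return histories by any $g\in\Gamma$ permutes its standardized weights by $g$. Ridge, Lasso, and multiple-testing rules applied to standardized returns are label-blind, as is any machine learning method that treats the assets in a cell symmetrically.

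**Corollary 1.** *Suppose $K=0$ and parts (a) and (b) of Assumption A1 hold, and fix any $\alpha\in\mathbb R^N$. Let $w^\circ$ be any label-blind rule that uses at most $(1-\delta)T$ observations, possibly chosen with knowledge of $\alpha$. With expectations taken at this $\alpha$, for all $\epsilon\in(0,1]$,*

$$U(\widehat w)\ge(1-\epsilon)U(w^\circ)-\frac{43J}{\epsilon\delta^2T},\qquad \max\{\bar S(\widehat w),0\}\ge\bar S(w^\circ)-\frac{14}\delta\sqrt{\frac JT}.$$

Because $U(w)=\|\theta\|^2-\mathrm E\|\widetilde w-\theta\|^2$, this is also an oracle inequality for Robbins's compound estimation problem, valid on all of $\mathbb R^N$.

When alphas are independent, the handicap can be removed at a logarithmic cost. Let $S(\widehat w)=\widehat w^\intercal\alpha/(\widehat w^\intercal\Sigma_u\widehat w)^{1/2}$ be the conditional Sharpe ratio, with $S(0)=0$.

**Corollary 2.** *Suppose Assumption A1 holds, the $\theta_i$ are independent, and $N\ge3$. Let $\epsilon\in(0,1/2]$ and $\delta=\epsilon/\log N$. For an absolute constant $C$,*

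$$\mathrm E\Big[\big\{S(\mathcal G)-\mathrm E\big(S(\widehat w)\mid\mathcal G\big)\big\}^2\Big]\le C\Big(\epsilon\,S^{\rm OPT}(T)^2+\frac{J(\log N)^2}{\epsilon^3T}+\frac{\eta\log N}{\epsilon}\Big).$$

In our setting, the full-sample limit is thus attained, up to vanishing relative and absolute errors, once $J(\log N)^2/T\to0$ and $\eta\log N\to0$.

Finally, suppose that $\alpha$ rather than $\theta$ is exchangeable, as in DNX, and that the known variances lie in $[\underline\sigma^2,\bar\sigma^2]$. Round each variance up to the grid $\underline\sigma^2(1+\delta)^j$ by adding simulated noise, and let a cell consist of the assets with the same rounded variance. Assumption A1 holds in the modified economy, with $J\le2+\log(\bar\sigma^2/\underline\sigma^2)/\log(1+\delta)$.

The modified oracle at time $s$ is at least as well informed as the original oracle at time $s/(1+\delta)$. Modified portfolio variances lie between one and $1+\delta$ times the true ones. Hence the resulting randomized rule satisfies Theorem 2 with the benchmark $(1+\delta)^{-1/2}S^{\rm OPT}\big(\frac{1-\delta}{1+\delta}T\big)$ and with $\eta$ computed from the rounded variances.

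## 4 Limits to All-Weather Arbitrage

In this section $K=0$, and $\Gamma$ may be any group of $N\times N$ permutation matrices. For $\epsilon\in(0,1)$ and $\delta\in[0,1)$, define the cost of not knowing the distribution as

$$R(\Gamma)=\inf_w\ \sup_\Pi\ T\Big\{(1-\epsilon)\,S^{\rm OPT}\big((1-\delta)T\big)^2-U(w)\Big\}.$$

The infimum is over all rules that use $T$ observations, and the supremum is over $\Gamma$-invariant laws with finite second moments. Holding the standardized sample mean shows that $R(\Gamma)\le N$.

**Theorem 3.** *Suppose $K=0$, $N\ge2$, and parts (a) and (b) of Assumption A1 hold.*

*(i) If $\Gamma$ consists of all permutations within $J$ cells, of any sizes, and $\delta>0$, then*

$$\frac{(1-\epsilon)^2}{4}\,J\le R(\Gamma)\le\frac{43}{\epsilon\delta^2}\,J .$$

*(ii) If $\Gamma$ consists of all permutations, then, even with the supremum restricted to i.i.d. laws,*

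$$R(\Gamma)\ge\frac{(1-\epsilon)^2}{2000}\min\{1/\delta,\ \log N\}.$$

*(iii) For every $\Gamma$,*

$$R(\Gamma)\ge\frac{(1-\epsilon)^2}{4}\,N-\frac{2\log|\Gamma|}{1-\delta}.$$

By part (i), for fixed $\epsilon$ and $\delta$, learning a whole distribution in each cell costs the same, up to constants, as learning one mean in each cell.

Part (ii), with $1/0=\infty$, shows that no dimension-free bound exists at $\delta=0$. The difficult economies have rare alphas whose t-statistics are of order $\sqrt{\log N}$. The oracle can profit from them before their presence can be reliably detected, and a small reduction in her sample removes this advantage.

Part (iii) shows that weaker symmetries do not suffice. Cyclic stationarity has $|\Gamma|=N$, and row-and-column exchangeability in a square table has $\log|\Gamma|\le\sqrt N\log N$. In both cases $R(\Gamma)$ is of order $N$.

More generally, a transitive group is called primitive if it preserves no nontrivial partition of the assets. Maróti (2002) proves that a primitive group not containing all even permutations has fewer than $50N^{\sqrt N}$ elements. For large $N$, every such group has a cost of order $N$.

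## 5 Conclusion

Learning individual alphas limits arbitrage more severely as the cross-section grows. With Gaussian residuals of known variance and exchangeable alphas, learning their distribution costs only a small fraction of the history and a remainder that does not depend on the number of assets, apart from factor hedging. In this setting, the statistical limit of arbitrage does not rest on rational expectations about the distribution of alphas. Open questions include the exact dependence on $\epsilon$ and $\delta$, an efficient algorithm with the same guarantee, and the case of unknown residual distributions.

## Appendix A Mathematical Proofs

**Assumption A1.**

*(a) The matrices $\beta$ and $\Sigma_u$ are nonrandom and known. The $N\times K$ matrix $\beta$ has rank $K$, with $0\le K<N$, and $\Sigma_u$ is diagonal and positive definite.*

*(b) The shocks $u_t$ are i.i.d. $\mathcal N(0,\Sigma_u)$. The vector $\alpha$ is constant over time, and $\alpha$, $(u_t)$, and $(v_t)$ are mutually independent.*

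*(c) The vector $\theta=\Sigma_u^{-1/2}\alpha$ satisfies $\mathrm E\|\theta\|^2<\infty$, and its law is invariant under the group $\Gamma$ of permutations within $J$ known cells.*

Throughout, $a(s)=S^{\rm OPT}(s)^2$. We write $\Phi$ for the standard normal law on $\mathbb R^N$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Phi)$, and $\phi_s$ for the $\mathcal N(0,s\mathbb I)$ density in the relevant dimension.

We use the identity of Guo, Shamai, and Verdú (2005): if $\mathrm E\|\theta\|^2<\infty$, the mutual information between $\theta$ and $X_s$ is

$$I(\theta;X_s)=\tfrac12\int_0^s\mathrm E\|\theta-\mu_r\|^2dr. \tag{A.1}$$

Since $I(\theta;X_s)+D(P_s\|\Phi)=\frac s2\mathrm E\|\theta\|^2$, this is equivalent to

$$D(P_s\|\Phi)=\tfrac12\int_0^sa(r)\,dr. \tag{A.2}$$

### A.1 Proof of Theorem 1

**Lemma A1.** *Let $(e_j)$ be orthonormal in $L^2(\Phi)$, let $p_j>0$ sum to one, and suppose $m=\sum_jp_je_j^2$ is positive. Let $\psi=\sum_jc_je_j$ be positive, with $\sum_jc_j^2=1$. Then*

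$$\int\psi^2\log(\psi^2/m)\,d\Phi\le\sum_jc_j^2\log(1/p_j).$$

*Proof.* Fix $\ell>0$. Let $z=\psi^2/(\psi^2+\ell m)\in[0,1]$ and $b_j=\langle z\psi,e_j\rangle$. Bessel's inequality gives

$$\int(1-z)^2\psi^2d\Phi\ge\sum_j(c_j-b_j)^2 .$$

Since $\psi$ has unit norm, Cauchy–Schwarz gives

$$\int z^2m\,d\Phi=\sum_jp_j\langle ze_j,ze_j\rangle\ge\sum_jp_j\langle ze_j,\psi\rangle^2=\sum_jp_jb_j^2 .$$

Add $\ell$ times the second inequality to the first, and minimize the right-hand side over each $b_j$. With $h=m/\psi^2$, the result is

$$\int\psi^2\frac{\ell h}{1+\ell h}\,d\Phi\ge\sum_jc_j^2\frac{\ell p_j}{1+\ell p_j}.$$

Subtract $\ell/(1+\ell)$ from both sides and integrate against $d\ell/\ell$, using

$$\log y=\int_0^\infty\Big(\frac{\ell y}{1+\ell y}-\frac{\ell}{1+\ell}\Big)\frac{d\ell}{\ell}.$$

This integrand has the sign of $y-1$. On the left, its positive part therefore contributes at most $\int\psi^2h\,d\Phi=1$. On the right it has no positive part. So the order of integration can be exchanged on both sides, and we obtain $\int\psi^2\log h\,d\Phi\ge\sum_jc_j^2\log p_j$. ∎

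*Step 1: the average degree.* Let

$$L(y)=\frac{dP_s}{d\Phi}(y)=\mathrm E\exp\big(\sqrt s\,\theta^\intercal y-s\|\theta\|^2/2\big),\qquad\psi=\sqrt L .$$

The function $\psi$ is smooth, positive, and $\Gamma$-invariant, with unit norm in $L^2(\Phi)$. Since $\nabla\log L(X_s/\sqrt s)=\sqrt s\,\mu_s$,

$$\int\|\nabla\psi\|^2d\Phi=\tfrac14\int\|\nabla\log L\|^2dP_s=\tfrac14\,s\,a(s)<\infty .$$

Let $H_n$, for $n\in\{0,1,\dots\}^N$, be the orthonormal product Hermite polynomials, and let $|n|=\sum_in_i$. If $n_i\ge1$ and $n'$ is obtained by lowering $n_i$ by one, Gaussian integration by parts gives $\langle\partial_i\psi,H_{n'}\rangle=\sqrt{n_i}\,\langle\psi,H_n\rangle$. By Bessel's inequality, $\sum_n|n|\langle\psi,H_n\rangle^2\le sa(s)/4$.

The group $\Gamma$ permutes the multi-indices. For an orbit $O$, let $d(O)$ be the common value of $|n|$ on $O$, and let $e_O=|O|^{-1/2}\sum_{n\in O}H_n$. These functions are orthonormal. By invariance, $\langle\psi,H_n\rangle$ is constant on orbits. Hence

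$$\psi=\sum_Oc_Oe_O,\qquad\sum_Oc_O^2=1,\qquad\sum_Od(O)\,c_O^2\le s\,a(s)/4. \tag{A.3}$$

*Step 2: counting orbits.* An orbit is specified by the multiset of nonzero indices in each cell, that is, by $J$ integer partitions. Euler's generating function for partitions bounds $Z_k:=\sum_O\rho_k^{d(O)}$ as follows:

$$\log Z_k\le-J\sum_{l\ge1}\log(1-e^{-l/k})\le-J\int_0^\infty\log(1-e^{-y/k})\,dy=\frac{Jk\pi^2}{6}. \tag{A.4}$$

Let $m_k=Z_k^{-1}\sum_O\rho_k^{d(O)}e_O^2$, and let $Q_k$ be the law with density $m_k$ with respect to $\Phi$. (For $J=1$, this is the law of the positions of an ideal Bose gas in a harmonic trap.) The constant term shows that $m_k>0$. Lemma A1 with $p_O=\rho_k^{d(O)}/Z_k$, together with (A.3) and (A.4), gives

$$D(P_s\|Q_k)\le\frac{s\,a(s)}{4k}+\frac{Jk\pi^2}{6}. \tag{A.5}$$

*Step 3: identifying $Q_k$.* Write $\rho=\rho_k$. For $n\in O$, the average of $H_n(gy)$ over $g\in\Gamma$ is $|O|^{-1/2}e_O(y)$. Therefore

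$$\sum_O\rho^{d(O)}e_O(y)^2=\frac1{|\Gamma|}\sum_{g\in\Gamma}\sum_n\rho^{|n|}H_n(y)H_n(gy).$$

By Mehler's formula, the inner sum equals

$$(1-\rho^2)^{-N/2}\exp\Big\{\frac{\rho\,y^\intercal gy-\rho^2\|y\|^2}{1-\rho^2}\Big\}.$$

Multiplying by $\phi_1(y)$ turns it into

$$\{2\pi(1-\rho^2)\}^{-N/2}\exp\Big\{-\frac{\|(\mathbb I-\rho g)y\|^2}{2(1-\rho^2)}\Big\}.$$

This is $\det(\mathbb I-\rho g)^{-1}$ times the $\mathcal N(0,C_{k,g})$ density. The determinant is positive, being the product of $1-\rho^{l}$ over the cycle lengths $l$ of $g$. Since $Q_k$ has mass one, $Q_k=2^k\sum_g\lambda_{k,g}\mathcal N(0,C_{k,g})$, and so $Q=\sum_k2^{-k}Q_k$.

*Step 4: choosing $k$.* Since $Q\ge2^{-k}Q_k$, (A.5) gives $D(P_s\|Q)\le sa(s)/(4k)+ck$ for every $k\ge1$. Taking $k=\max\{1,\lceil\sqrt{sa(s)/(4c)}\,\rceil\}$ proves (4). ∎

### A.2 Proof of Proposition 1

Fix $\tau$ and abbreviate $q_s=q_{s,\tau}$ and $f_s=f_{s,\tau}$. Let $Y_s=B^\intercal X_s$, with density $p_s$. The process $Y$ is a standard Brownian motion with drift $B^\intercal\theta$.

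*Step 1: two entropy comparisons.* Given $X_\tau$, and whatever $\theta$ is, $Y_s$ is normal with mean $(s/\tau)B^\intercal X_\tau$ and covariance $s(1-s/\tau)\mathbb I$. If $X_\tau/\sqrt\tau$ has law $P_\tau$, this kernel produces $p_s$. If it has law $Q$, the same kernel produces $q_s$. By data processing,

$$D(p_s\|q_s)\le D(P_\tau\|Q),\qquad0<s<\tau. \tag{A.6}$$

Complete $B$ to an orthogonal matrix $(B,B_\perp)$. Given $Y_s$, the law of $B_\perp^\intercal X_s$ is a mixture of the laws $\mathcal N(sB_\perp^\intercal\theta,s\mathbb I)$. The chain rule and convexity of relative entropy give

$$0\le D(P_s\|\Phi)-D(p_s\|\phi_s)\le\tfrac s2\,\mathrm E\|B_\perp^\intercal\theta\|^2=s\eta/2. \tag{A.7}$$

*Step 2: Itô's formula.* Let $\widetilde Q$ be the image of $Q$ under $y\mapsto\sqrt\tau B^\intercal y$. The formula for the Brownian bridge density gives

$$M(s,y):=\frac{q_s(y)}{\phi_s(y)}=\int\frac{\phi_{\tau-s}(y'-y)}{\phi_\tau(y')}\,\widetilde Q(dy').$$

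For $(s,y)$ in a compact subset of $(0,\tau)\times\mathbb R^{N-K}$, the integrand and each of its derivatives in $(s,y)$ are bounded uniformly in $y'$. So $M$ is smooth and positive, $\partial_sM+\frac12\Delta M=0$, and $\nabla\log M=f_s$.

Moreover, $f_s(y)$ is a convex combination of vectors $(\mathbb I/s-V^{-1})y$, where $V$ runs over the covariance matrices in S2. Each satisfies $V\succeq s(1-s/\tau)\mathbb I$. On any interval $[s_0,s_1]\subset(0,\tau)$ we therefore have $\|f_s(y)\|\le C\|y\|$ and $|\log M(s,y)|\le C(1+\|y\|^2)$ for some finite $C$.

Itô's formula gives $d\log M(s,Y_s)=f_s(Y_s)^\intercal dY_s-\frac12\|f_s(Y_s)\|^2ds$. By the bounds above, the martingale part has mean zero, so

$$\int_{s_0}^{s_1}U(w_{s,\tau})\,ds=2\,\mathrm E\log M(s_1,Y_{s_1})-2\,\mathrm E\log M(s_0,Y_{s_0}).$$

*Step 3: conclusion.* We have $\mathrm E\log M(s,Y_s)=D(p_s\|\phi_s)-D(p_s\|q_s)$. By (A.6) and (A.7), this is at least $D(P_{s_1}\|\Phi)-\tau\eta/2-D(P_\tau\|Q)$ at $s_1$, and at most $D(P_{s_0}\|\Phi)$ at $s_0$. With (A.2),

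$$\int_{s_0}^{s_1}\{a(s)-U(w_{s,\tau})\}\,ds\le2D(P_\tau\|Q)+\tau\eta .$$

The integrand is nonnegative by (2). Let $s_0\downarrow0$ and $s_1\uparrow\tau$, and apply Theorem 1. ∎

### A.3 Proof of Theorem 2

Let $\Omega(s)=\int_s^T\omega(\tau)d\tau=3(T-s)^2/(\delta T)^3$. Then

$$\int_{T_0}^T\Omega(s)\,ds=1,\qquad\int_{T_0}^T\omega(\tau)\,d\tau=\frac3{\delta T},\qquad\frac{\Omega(\tau)}{\omega(\tau)}=\frac{T-\tau}2 .$$

In particular, $\omega(\tau)\,ds\,d\tau$ is a probability measure on $\{T_0<s<\tau<T\}$.

By (2), (5), and $a\le\mathrm E\|\theta\|^2$, the function $(s,\tau)\mapsto\mathrm E\|\widetilde w_{s,\tau}\|^2$ is integrable for this measure. The vector $x$ in S1 equals $B^\intercal X_T$. Given $(\theta,X_T)$, the vector $Y_s$ has the law of $(s/T)x+\sqrt{s(1-s/T)}\,\xi$. Hence the integral in S3 converges absolutely almost surely, and so for Lebesgue-almost every $x$, because $x$ has a positive density. It also follows that

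$$\widehat w=\mathrm E\Big(\int_{T_0}^T\omega(\tau)\int_{T_0}^\tau w_{s,\tau}\,ds\,d\tau\ \Big|\ \theta,X_T\Big).$$

Utility is concave in the weights for each $\theta$, so Jensen's inequality applies. The integrand in (5) is nonnegative, so (5) also bounds the integral over $[T_0,\tau]$. Therefore

$$U(\widehat w)\ge\int_{T_0}^T\Omega(s)a(s)\,ds-\int_{T_0}^T\omega(\tau)\Big\{2\sqrt{cTa(\tau)}+2c+T\eta\Big\}d\tau. \tag{A.8}$$

For $\epsilon\in(0,1]$, the inequality between arithmetic and geometric means gives

$$2\sqrt{cTa(\tau)}\le\frac{\epsilon(T-\tau)}2\,a(\tau)+\frac{2cT}{\epsilon(T-\tau)} .$$

Integrated against $\omega$, the first term is $\epsilon\int\Omega a$ and the second is $12c/(\epsilon\delta^2T)$. Substituting into (A.8),

$$U(\widehat w)\ge(1-\epsilon)\int_{T_0}^T\Omega(s)a(s)\,ds-\frac{12c}{\epsilon\delta^2T}-\frac{6c}{\delta T}-\frac{3\eta}\delta .$$

Since $a$ is nondecreasing and $18c\le43J$, this proves (6). The rule does not depend on $\epsilon$.

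For (7), put $A=S^{\rm OPT}(T_0)$, $\kappa=\sqrt{43J/T}/\delta$, and $\zeta=\sqrt{3\eta/\delta}$. Note that $2\sqrt{43}<14$, so there is nothing to prove unless $A>2\kappa+\zeta$. In that case take $\epsilon=\kappa/A$ in (6):

$$U(\widehat w)\ge A^2-2\kappa A-\zeta^2\ge(A-2\kappa)^2-\zeta^2\ge(A-2\kappa-\zeta)^2>0 .$$

Hence $\bar S(\widehat w)\ge A-2\kappa-\zeta$. ∎

### A.4 Proof of Corollary 1

Let $\Pi$ be the uniform law on the orbit $\{g\theta:g\in\Gamma\}$. For a label-blind rule, $\mathrm E(w^\intercal\alpha)$ and $\mathrm E(w^\intercal\Sigma_uw)$ are constant along the orbit, so their values at $\theta$ equal their values under $\Pi$.

Each $m_k$ is $\Gamma$-invariant, and hence so are $Q$ and $q_{s,\tau}$. It follows that $\widehat w$ is label-blind. Under $\Pi$, (2) gives $U(w^\circ)\le a(T_0)$ and $\bar S(w^\circ)\le a(T_0)^{1/2}$. Apply Theorem 2 with $\eta=0$. ∎

### A.5 Proof of Corollary 2

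Here $C$ denotes absolute constants. Let $\vartheta$ be a scalar with finite variance and $Y=\vartheta+Z$, with $Z$ an independent standard normal. Write $m=m(Y)=\mathrm E(\vartheta\mid Y)$ and $V=\mathrm{Var}(\vartheta\mid Y)=m'(Y)$. Since $\vartheta-m=\mathrm E(Z\mid Y)-Z$, each moment of $\vartheta-m$ and of $V$ is bounded by an absolute constant.

Gaussian integration by parts, conditionally on $\vartheta$, gives

$$\mathrm E\{Z\,m\,(\vartheta-m)^2\}=\mathrm E\{V(\vartheta-m)^2-2mV(\vartheta-m)\}=\mathrm EV^2 .$$

Split the left-hand side at $|Z|=b$. By Hölder's inequality, the $L^2$ norm of $(\vartheta-m)^2Z\,\mathbb 1_{\{|Z|>b\}}$ is at most $C\,\mathrm P(|Z|>b)^{1/8}\le Ce^{-b^2/16}$. Thus

$$\mathrm EV^2\le b\,\mathrm E(|m|V)+C(\mathrm Em^2)^{1/2}e^{-b^2/16}.$$

Bounding each product by half the sum of the squares and rearranging,

$$\mathrm EV^2\le(b^2+1)\,\mathrm Em^2+Ce^{-b^2/8}. \tag{A.9}$$

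In a scalar Gaussian channel, the derivative of the minimum mean-square error with respect to $s>0$ is minus the expected squared posterior variance (Guo, Wu, Shamai, and Verdú (2011)). By independence, $a'(s)=\sum_i\mathrm E\{\mathrm{Var}(\theta_i\mid X_{i,s})^2\}$. Apply (A.9) with $\vartheta=\sqrt s\,\theta_i$ and $b^2=8\log N$, and sum over $i$:

$$a'(s)\le(8\log N+1)\,a(s)/s+C/s^2 .$$

As $\delta=\epsilon/\log N\le1/2$, integrating over $[T_0,T]$ gives $a(T)-a(T_0)\le C\epsilon\,a(T)+C/T$. Write $\widetilde w=\Sigma_u^{1/2}\widehat w$. By (2) and (6),

$$\mathrm E\|\widetilde w-\mu_T\|^2=a(T)-U(\widehat w)\le C\Big(\epsilon\,a(T)+\frac{J(\log N)^2}{\epsilon^3T}+\frac{\eta\log N}\epsilon\Big).$$

Finally, $\mathrm E(S(\widehat w)\mid\mathcal G)=\widetilde w^\intercal\mu_T/\|\widetilde w\|$, read as zero if $\widetilde w=0$. This lies between $\|\mu_T\|-2\|\widetilde w-\mu_T\|$ and $\|\mu_T\|=S(\mathcal G)$. ∎

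### A.6 Proof of Theorem 3

In each part we bound the supremum from below by an average over a family of laws. Utility is linear in $\Pi$. By (2), the average utility of any rule is therefore at most the value of $a(T)$ under the mixture of the family. Rules that are not square-integrable have utility $-\infty$.

*Part (i).* The upper bound is Theorem 2. For the lower bound, draw $\theta$ from the isotropic normal law with variance $\nu$ on the $J$-dimensional space of vectors that are constant within cells. Let $\Pi$ be the point mass at $\theta$, which is $\Gamma$-invariant. The oracle's average value is $J\nu$. The mixture's value is $JT\nu^2/(1+T\nu)\le JT\nu^2$. Hence

$$R(\Gamma)\ge J\{(1-\epsilon)T\nu-(T\nu)^2\}.$$

Take $T\nu=(1-\epsilon)/2$.

*Part (ii).* We use a sparse mixture of the kind studied by Donoho and Jin (2004). Let

$$b^2=\min\{1/\delta,\tfrac13\log N\},\qquad p=N^{-1/2}e^{-b^2/2}.$$

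Under $\Pi_1$, the $\theta_i$ are i.i.d., equal to $b/\sqrt T$ with probability $p$ and to zero otherwise. Under $\Pi_0$, $\theta=0$. Write $\mathrm E_0$ for expectation under $\Pi_0$.

Let $\ell$ be the likelihood ratio of $\theta_i=b/\sqrt T$ against $\theta_i=0$ at time $T_0=(1-\delta)T$. With $\nu=(1-\delta)b^2$, we have $\mathrm E_0\ell^2=e^{\nu}$ and $\mathrm E_0\ell^3=e^{3\nu}$. Under $\Pi_1$, Cauchy–Schwarz gives

$$Ta(T_0)=Nb^2p^2\,\mathrm E_0\frac{\ell^2}{1-p+p\ell}\ge Nb^2p^2\,\frac{(\mathrm E_0\ell^2)^2}{\mathrm E_0\{\ell^2(1+p\ell)\}}=\frac{b^2e^{-\delta b^2}}{1+pe^{2\nu}}\ge\frac{b^2}{2e}.$$

The last step uses $\delta b^2\le1$ and $pe^{2\nu}\le N^{-1/2}e^{3b^2/2}\le1$.

The likelihood ratio of the t-statistics at time $T$ is $L(y)=\prod_i(1-p+pe^{by_i-b^2/2})$. Since $Np^2e^{b^2}=1$,

$$\mathrm E_0\|\nabla L\|^2=Np^2b^2e^{b^2}\{1+p^2(e^{b^2}-1)\}^{N-1}\le e\,b^2 .$$

Under the mixture $(1-\kappa)\Pi_0+\kappa\Pi_1$ with $\kappa\le1/2$,

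$$Ta(T)=\mathrm E_0\frac{\kappa^2\|\nabla L\|^2}{1-\kappa+\kappa L}\le2e\,\kappa^2b^2 .$$

Hence $R(\Gamma)\ge b^2\{\kappa(1-\epsilon)/(2e)-2e\kappa^2\}$. The choice $\kappa=(1-\epsilon)/(8e^2)$ gives $R(\Gamma)\ge(1-\epsilon)^2b^2/(32e^3)$. The claim follows because $b^2\ge\frac13\min\{1/\delta,\log N\}$ and $96e^3<2000$.

*Part (iii).* Draw $\theta^0\sim\mathcal N(0,\nu\mathbb I_N)$, and let $\Pi$ be uniform on the $\Gamma$-orbit of $\theta^0$. The mixture is again $\mathcal N(0,\nu\mathbb I_N)$, whose value is at most $NT\nu^2$.

Under $\Pi$, we have $I(\theta;X_{T_0})\le\log|\Gamma|$. The integrand in (A.1) equals $\|\theta^0\|^2-a(r)$ and is nonincreasing in $r$. So $a(T_0)\ge\|\theta^0\|^2-2\log|\Gamma|/T_0$. Averaging over $\theta^0$,

$$R(\Gamma)\ge N\{(1-\epsilon)T\nu-(T\nu)^2\}-\frac{2\log|\Gamma|}{1-\delta}.$$

Take $T\nu=(1-\epsilon)/2$. ∎
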